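\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Hs}{\mathcal H}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Suboptimal Covering Numbers of Multi-Task LQR:\\ A Time-Scale Pairing Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-task policy has to supply a nearly optimal controller for every task in a continuum. The \emph{$\alpha$-suboptimal covering number} of Preiss and Sukhatme is the least number of controllers that achieves this within a factor $\alpha$. For linear-quadratic regulation (LQR) with $d$ actuator gains ranging over $[1/\theta,1]$, they obtained the rate $\log\theta$ for scalar systems and left the matrix case open. We determine the worst-case rate for every $d$ and every $\alpha>1$. Over all families it is $\Theta(\log^d\theta)$. When the actuators are penalized separately, it drops to $\Theta(\log^{\lfloor d/2\rfloor+1}\theta)$. The reason is a \emph{pairing theorem}: the gain of an actuator that carries a fixed share of the optimal cost is determined by that cost, or by that cost and the gain of a second such actuator. If in addition the drift matrix has no nontrivial Jordan block on the imaginary axis, $O(\log\theta)$ controllers suffice for any number of actuators, and this is tight when the drift has an eigenvalue with positive real part.
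\end{abstract}

\section{Introduction}

\subsection{Motivation: the Size of a Continuum of Tasks}

Consider a fleet of quadrotors that share an airframe but differ in their motors. Each of the four rotors may deliver anything from its nominal thrust down to a small fraction of it. A controller tuned for strong rotors responds too weakly on a degraded vehicle, and one tuned for weak rotors wastes energy on a healthy one. A policy for the whole fleet therefore has to behave like several different controllers. How many?

For a finite collection of tasks, the number of tasks is an obvious measure of difficulty. For a continuum, \citet{preiss2021} proposed to count the controllers needed so that every task has one whose cost is within a factor $\alpha$ of optimal. This is the number of experts required by a policy that reads the task and then selects a linear expert. It is also the size of the smallest library that an adaptive learner can search without losing more than the factor $\alpha$.

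Suppose that $d$ gains each range over $[1/\theta,1]$. One expects that each gain must be known up to a constant factor, which suggests a geometric grid of about $\log^d\theta$ controllers. We show that such a grid always works and is sometimes necessary. In the usual situation, where the control penalty is a sum over actuators, about half of its dimensions are redundant.

\subsection{Relationship to existing theory}

The problem and the model are due to \citet{preiss2021}. They proved logarithmic upper and lower bounds for scalar systems. For matrix systems they reported experiments on a grid construction and on two candidates for a lower bound. We know of no later determination of the rate in the matrix case.

Finite families of controllers are a standard tool in switching and multiple-model adaptive control \citep{fu1986,anderson2000}, and they appear in recent regret analyses \citep{liu2026}. In that literature compactness supplies a finite cover of a fixed parameter set. Our question is how the smallest cover grows as the set approaches uncontrollable systems. Geometric grids also give the general bound on approximate Pareto sets of \citet{papadimitriou2000}. Our grid bound combines the same rounding idea with the gain margin of LQR \citep{safonov1977}. It is known that this margin can be lost when the control penalty couples the actuators \citep{lehtomaki1981}. Our results show that such coupling changes the exponent of the covering number.

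The asymptotics of LQR as one scalar weight degenerates are classical \citep{kwakernaak1972}. We need $d$ weights degenerating at unrelated speeds. For this we borrow two ideas from the calculus of variations: the extraction of rescaled weak limits \citep{lions1985,gerard1998}, and the identity obtained by dilating a minimizer \citep{derrick1964}.

\subsection{Contributions and Paper Structure}

The argument has three layers. Section~\ref{sec:general} treats arbitrary families and proves that their worst-case exponent is $d$. Section~\ref{sec:pairing} studies how the optimal cost is divided among the actuators and proves the pairing theorem, which is the main technical result. Section~\ref{sec:half} derives the exponent $\lfloor d/2\rfloor+1$, gives a matching lower bound, and identifies a generic class of systems with exponent at most one. Table~\ref{tab:rates} lists the rates. All proofs are in the appendices.

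\begin{table}[t]
\centering
\caption{Worst-case growth of the covering number as $\theta\to\infty$, with the system and $\alpha>1$ fixed. The number $\kappa$ measures how the control penalty couples the actuators. It equals $1$ when they are penalized separately.}
\label{tab:rates}
\smallskip
\begin{tabular}{lll}
\toprule
Class of families & Rate & Theorems\\
\midrule
All & $\log^d\theta$ & \ref{thm:grid}, \ref{thm:gridlower}\\
$\kappa^2<\alpha$ & $\log^{\lfloor d/2\rfloor+1}\theta$ & \ref{thm:half}, \ref{thm:halflower}\\
$\kappa^2<\alpha$, imaginary eigenvalues of $A$ semisimple & $\log\theta$ & \ref{thm:one}\\
$\kappa^2<\alpha$, $A$ Hurwitz & $1$ & \ref{thm:one}\\
\bottomrule
\end{tabular}
\end{table}

\section{Foundational Layer: Covers of Arbitrary Families}
\label{sec:general}

This section fixes the model and determines the worst case with no restriction on the control penalty.

\paragraph{Notation}
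We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm of a matrix or the $L^2(0,\infty)$ norm of a signal. The standard basis vectors are $e_r$, and $\one$ is the all-ones vector. A matrix is \emph{Hurwitz} if all its eigenvalues have negative real part. We call it \emph{regular} if each of its eigenvalues on the imaginary axis, including $0$, is semisimple. For positive sequences, $a\asymp b$ means that $a/b$ is bounded away from $0$ and $\infty$.

\begin{definition}[Task family]
A \emph{family} consists of $A\in\R^{n\times n}$ and matrices $U\in\R^{n\times d}$, $V\in\R^{m\times d}$ of rank $d$, with $(A,U)$ stabilizable. The \emph{task} $\sigma\in(0,1]^d$ has dynamics
\[
\dot x=Ax+B_\sigma u,\qquad B_\sigma=U\diag(\sigma)V^\top .
\]
The cost of the controller $u=Kx$ under an input matrix $B$ is
\[
J_B(K)=\sum_{r=1}^n\int_0^\infty\bigl(|x^{(r)}|^2+|Kx^{(r)}|^2\bigr)\,dt,
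\qquad x^{(r)}(t)=e^{t(A+BK)}e_r .
\]
We put $J_B^\star=\min_KJ_B(K)$.
\end{definition}

This is the decomposed dynamics form of \citet{preiss2021}. The cost is the expected cost from a standard Gaussian initial state, and it is finite exactly when $A+BK$ is Hurwitz. By standard theory \citep{kwakernaak1972}, $J_B^\star=\tr P$ and the optimal controller is $-B^\top P$, where $P$ is the unique positive definite solution of
\begin{equation}\label{eq:riccati}
A^\top P+PA-PBB^\top P+I=0 .
\end{equation}
From each initial state, this controller is optimal among all square-integrable trajectories.

\begin{definition}[Suboptimal covering number]
Fix $\alpha>1$. A controller $K$ \emph{serves} $\sigma$ if $J_{B_\sigma}(K)\le\alpha J^\star_{B_\sigma}$. For $\theta\ge1$, the number $N_\alpha(\theta)$ is the least size of a set of controllers such that every $\sigma\in[1/\theta,1]^d$ is served by one of them.
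\end{definition}

Let $\kappa$ be the ratio of the largest to the smallest singular value of $V$. The lengths of the columns of $V$ can be absorbed into $U$. Hence we may take $\kappa=1$ whenever these columns are orthogonal, which is the case of separately penalized actuators.

\paragraph{The grid bound}
All our covers rest on the following form of the gain margin of \citet{safonov1977}.

\begin{proposition}[One-sided robustness]\label{prop:margin}
Let $K_0$ be optimal for the stabilizable pair $(A,B_0)$. If $B=B_0\Delta$ with $\Delta+\Delta^\top\succeq2I$, then
$J_B(K_0)\le J^\star_{B_0}\le\|\Delta\|^2J^\star_B$.
\end{proposition}

\begin{theorem}[Grid bound]\label{thm:grid}
Let $\gamma=(\sqrt\alpha-1)/(\sqrt\alpha+1)$. Every family satisfies
\[
N_\alpha(\theta)\le\Bigl(1+\frac{\log\theta}{\log(1+\gamma/\kappa)}\Bigr)^d .
\]
\end{theorem}

The bound does not depend on $A$, $U$ or $n$. Its exponent is optimal at every tolerance.

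\begin{theorem}[The full exponent is attained]\label{thm:gridlower}
For every $d\ge1$ and $\alpha>1$ there are $\beta,c>0$ such that the family
\[
A=\diag(1,2,\dots,d),\qquad U=I_d,\qquad V^\top=[\,\one,\ \beta I_d\,]
\]
satisfies $N_\alpha(\theta)\ge c\log^d\theta$ for all $\theta\ge1$.
\end{theorem}

\begin{remark}[The role of coupling]
In this family the only cheap input drives all actuators together. Correcting the most weakly actuated mode therefore disturbs all the others, and the controller has to be tuned to each of their gains. The rest of the paper concerns what happens when such coupling is absent or mild.
\end{remark}

\section{Layer 1: Cost Shares and the Pairing of Actuators}
\label{sec:pairing}

Throughout this section $V=I$. Put $w=\diag(\sigma)u$ and $\lambda_i=\sigma_i^{-2}$. The dynamics $\dot x=Ax+Uw$ are then the same for all tasks, and the running cost is $|x|^2+\sum_i\lambda_iw_i^2$. Thus $\lambda_i\ge1$ is the price of actuator $i$. We write $J(\lambda)$ for the optimal cost. It is nondecreasing in each coordinate and satisfies $J(t\lambda)\le tJ(\lambda)$ for $t\ge1$. In particular it is continuous.

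\begin{definition}[Cost share]
Let $w^{(r)}$ be the optimal input from the initial state $e_r$. The \emph{share} of actuator $i$ is
$p_i(\lambda)=\lambda_i\sum_r\|w_i^{(r)}\|^2/J(\lambda)$.
\end{definition}

\paragraph{Reduction to saturated tasks}
By Proposition~\ref{prop:margin}, the optimal controller for $\lambda'$ costs at most $J(\lambda')$ on every task $\lambda\le\lambda'$. We may therefore raise prices for as long as the optimal cost barely moves. This process can be stopped at a task where each price is maximal or belongs to an actuator with a definite share.

\begin{proposition}[Saturation]\label{prop:saturation}
For each $\eps\in(0,1]$ there is $\eta>0$, independent of $\theta$, with the following property. For every $\lambda\in[1,\theta^2]^d$ there is $\lambda'\in[1,\theta^2]^d$ such that $\lambda'\ge\lambda$, $J(\lambda')\le e^\eps J(\lambda)$, and each $i$ satisfies $\lambda_i'=\theta^2$ or $p_i(\lambda')\ge\eta$.
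\end{proposition}

\paragraph{The pairing theorem}
It remains to see how many independent scales can occur among the prices of actuators with a definite share.

\begin{theorem}[Pairing]\label{thm:pairing}
Take a sequence of price vectors $\lambda\in[1,\infty)^d$ along which all shares converge, and let $I=\{i:\lim p_i>0\}$. There is a subsequence along which each $i\in I$ satisfies one of the following, where $J=J(\lambda)$:
\begin{enumerate}
\item[(a)] $\lambda_i\asymp J^q$ for some rational $q$;
\item[(b)] $\lambda_i/J\asymp(\lambda_{i'}/J)^q$ for some $i'\in I\setminus\{i\}$ and some rational $q\ne0$.
\end{enumerate}
If $A$ is regular, the subsequence can be chosen so that (a) holds for all $i\in I$.
\end{theorem}

\begin{remark}[Why actuators come in pairs]
Suppose that an actuator spends its share on a long time scale. Stretching that part of the trajectory multiplies the cost of each coordinate by an odd power of the stretching factor. An odd exponent is never zero, so at an optimum the gain of one coordinate must be offset by the loss of another. If the second coordinate is a state, we obtain (a). If it is an actuator, we obtain (b).
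\end{remark}

The cost $J$ provides one free scale, and every further scale uses up two actuators. Define
\[
k_\star=\begin{cases}0&\text{if $A$ is Hurwitz},\\ 1&\text{if $A$ is regular and not Hurwitz},\\ \lfloor d/2\rfloor+1&\text{otherwise.}\end{cases}
\]

\begin{corollary}[Few free scales]\label{cor:scales}
For every $\eta>0$ and $I\subseteq\{1,\dots,d\}$, the set
\[
\bigl\{(\log\lambda_i)_{i\in I}:\ \lambda\in[1,\infty)^d,\ p_i(\lambda)\ge\eta\text{ for all }i\in I\bigr\}
\]
lies within bounded distance of a finite union of linear subspaces of dimension at most $k_\star$.
\end{corollary}

\section{Layer 2: The Half-Dimension Law}
\label{sec:half}

We now return to covering numbers. It suffices to place a grid on the subspaces of Corollary~\ref{cor:scales}. A general $V$ can be replaced by the identity at the price of a factor $\kappa^2$ in cost.

\begin{theorem}[Half-dimension upper bound]\label{thm:half}
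For every family and every $\alpha>\kappa^2$ there is $C$ such that, for all $\theta\ge1$,
\[
N_\alpha(\theta)\le C(1+\log\theta)^{k_\star}\le C(1+\log\theta)^{\lfloor d/2\rfloor+1}.
\]
For separately penalized actuators this holds for every $\alpha>1$.
\end{theorem}

For example, a linearized quadrotor with four separately penalized rotors needs $O(\log^3\theta)$ controllers, while the grid uses order $\log^4\theta$.

\begin{theorem}[Half-dimension lower bound]\label{thm:halflower}
For every $d\ge1$ there is a family with $V=I_d$ such that $N_\alpha(\theta)=\Omega(\log^{\lfloor d/2\rfloor+1}\theta)$ for every $\alpha>1$.
\end{theorem}

\begin{remark}[The construction]
The family consists of $\lfloor d/2\rfloor$ chains of integrators with two actuators each. We choose the gains so that all chains have comparable cost and each has its own time scale. A controller may route signals between chains, so the bound does not follow by multiplying bounds for single chains. The proof shows that the closed-loop characteristic polynomial restricts the time scales, and that a dimension count then restricts the common cost.
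\end{remark}

\paragraph{Regular systems}
Chains of integrators, or similar Jordan blocks, are necessary for such an example.

\begin{theorem}[One logarithm for regular systems]\label{thm:one}
Let $\alpha>\kappa^2$ and let $A$ be regular. Then $N_\alpha(\theta)=O(\log\theta)$. If $A$ has an eigenvalue with positive real part, then $N_\alpha(\theta)=\Theta(\log\theta)$. If $A$ is Hurwitz, then $N_\alpha(\theta)=O(1)$.
\end{theorem}

\begin{remark}[The exponent depends on the tolerance]
For $\alpha>\kappa^2$, Theorem~\ref{thm:one} gives the exact rate for almost every $A$. With $U=V=I$, both the uncoupled drift $A=I$ and the fully coupled drift $A=\one\one^\top/n$ have rate $\log\theta$. The theorem also applies to the family of Theorem~\ref{thm:gridlower}. That single family has exponent $d$ at the tolerance for which it was built, and exponent $1$ at all tolerances above $\kappa^2$.
\end{remark}

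\section{Summary: From Grids to Pairs to Covering Exponents}

The gain margin of LQR makes a geometric grid sufficient for every family, and a coupled control penalty can make it necessary. With separate penalties, each task can be replaced by a slightly harder one in which every gain is minimal or carries a definite share of the cost. The pairing theorem leaves at most $\lfloor d/2\rfloor+1$ free scales among those gains, and chains of integrators attain this number.

Three limitations should be noted. The constant in Theorem~\ref{thm:half} comes from compactness and depends on the system. The lower bounds concern static linear feedback, as in the definition of $N_\alpha$, and controllers with memory might do better. Finally, we determine the worst case in each row of Table~\ref{tab:rates}, but not the exponent of every individual family.

\appendix

\section{Proofs for Section~\ref{sec:general}}

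All three appendices use the Hardy space $\Hs$ of the open right half-plane. By the Paley--Wiener theorem, the Laplace transform $f\mapsto\hat f$ is an isometry from complex $L^2(0,\infty)$ onto $\Hs$. We use these standard facts.
\begin{itemize}
\item Every $f\in\Hs$ satisfies $|f(s)|\le\|f\|/\sqrt{2\operatorname{Re}s}$. In particular $f(s)\to0$ as $s\to+\infty$.
\item A bounded sequence has a subsequence that converges weakly, and hence locally uniformly.
\item Multiplication by a bounded holomorphic function is a bounded operator on $\Hs$.
\item A rational function lies in $\Hs$ exactly when it is strictly proper and all its poles have negative real part.
\end{itemize}

\subsection{Proof of Proposition~\ref{prop:margin}}

\begin{proof}
Let $P$ solve \eqref{eq:riccati} for $B_0$, so that $K_0=-B_0^\top P$. For $F=A+BK_0$,
\[
F^\top P+PF=-I+K_0^\top K_0-K_0^\top(\Delta+\Delta^\top)K_0\preceq-I-K_0^\top K_0 .
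\]
Thus $F$ is Hurwitz, and integration along trajectories gives $J_B(K_0)\le\tr P=J^\star_{B_0}$. If $K$ is optimal for $B$, then $\Delta K$ produces the same closed loop under $B_0$. Since $\|\Delta\|\ge1$, its cost is at most $\|\Delta\|^2J_B^\star$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:grid}}

\begin{proof}
Round each $\sigma_i$ down to a point $\sigma_i'$ of the grid $\{\theta^{-1}(1+\gamma/\kappa)^j:j\ge0\}$. The number of possible $\sigma'$ is at most the stated bound. Write $\diag(\sigma)=\diag(\sigma')(I+E)$ with $\|E\|\le\gamma/\kappa$. Then
\[
B_\sigma=B_{\sigma'}(I+E'),\qquad E'=V(V^\top V)^{-1}EV^\top,\qquad\|E'\|\le\gamma .
\]
Put $B_0=(1-\gamma)B_{\sigma'}$ and $\Delta=(I+E')/(1-\gamma)$. Then $\Delta+\Delta^\top\succeq2I$ and $\|\Delta\|\le(1+\gamma)/(1-\gamma)=\sqrt\alpha$. By Proposition~\ref{prop:margin}, the optimal controller for $B_0$ serves $\sigma$. It depends only on $\sigma'$.
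\end{proof}

\subsection{Proof of Theorem~\ref{thm:gridlower}}

\begin{proof}
We use only tasks with $\sigma_1=\min_i\sigma_i$. In the coordinates $\log\sigma$ they fill a volume $(\log^d\theta)/d$. Put $y=\diag(\sigma)^{-1}x$ and $u=(v,z)\in\R\times\R^d$. Then
\begin{equation}\label{eq:coupled}
\dot y=Ay+\one v+\beta z,\qquad u=Fy,\qquad F=K\diag(\sigma).
\end{equation}
The pair $(A,\one)$ is controllable and $|x|\le|y|$. A fixed stabilizing feedback from $y$ to $v$, with $z=0$, therefore shows that $J^\star_{B_\sigma}\le C_0/\sigma_1^2$, where $C_0$ depends only on $d$. If $K$ serves $\sigma$, its trajectory from $y(0)=e_1$ consequently has $\|u\|^2\le\alpha C_0$.

\smallskip\noindent\textbf{(1) The trajectory excites every direction.}
We claim that there are $\beta,c_0>0$ such that every square-integrable solution of $\dot y=Ay+\one v+\beta z$ with $y(0)=e_1$ and $\|u\|^2\le\alpha C_0$ satisfies $\|\xi^\top y\|\ge c_0$ for all unit vectors $\xi$.

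Otherwise there is a sequence of such solutions with $\beta\to0$ and $\|\xi^\top y\|\to0$. Their transforms satisfy
\[
(s-i)\hat y_i(s)=\mathbf 1_{\{i=1\}}+\hat v(s)+\beta\hat z_i(s),\qquad i=1,\dots,d.
\]
Pass to a subsequence on which $\xi$ converges and $\hat v$ converges weakly, and use the same letters for the limits. Taking $i=1$ and $s=1$ gives $\hat v(1)=-1$. For $s\notin\{1,\dots,d\}$ we obtain
\[
\frac{\xi_1}{s-1}+\hat v(s)\sum_{i=1}^d\frac{\xi_i}{s-i}=0 .
\]
Multiplying by $s$ and letting $s\to+\infty$ gives $\xi_1=0$. A product of two nonzero meromorphic functions then vanishes identically, which is impossible. This proves the claim, and we fix such a $\beta$.

\smallskip\noindent\textbf{(2) The controller determines every gain.}
Applying the claim to the rows of $F$ gives $\|F\|\le C_1$. The matrix $H=A+V^\top F$ is therefore bounded, and it is Hurwitz. For $i=1,\dots,d$, all eigenvalues of $H-iI$ have modulus at least $1$. So $|\det(H-iI)|\ge1$, and the least singular value of $H-iI$ is bounded below. Since $(H-iI)e_i=V^\top Fe_i$ and $Fe_i=\sigma_iKe_i$, we obtain
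\[
c_1\le\sigma_i|Ke_i|\le C_1\qquad(i=1,\dots,d),
\]
with constants depending only on $d$ and $\alpha$. Each controller thus serves a logarithmic volume of at most $\log^d(C_1/c_1)$ among the tasks considered. Comparing volumes finishes the proof.
\end{proof}

\section{Proofs for Section~\ref{sec:pairing}}

\subsection{Proof of Proposition~\ref{prop:saturation}}

We first show that the cost cannot increase appreciably through arbitrarily slow growth in one price.

\begin{lemma}\label{lem:slow}
There is $c\in(0,1]$, depending only on $(A,U)$, with the following property. Let $f(t)$ be $J$ as a function of one price $t$, with the others fixed. If $\eps\in(0,1]$ and $f(t_1)=e^\eps f(t_0)$, then $f(2t)\ge e^{c\eps}f(t)$ for some $t\in[t_0,t_1]$.
\end{lemma}

\begin{proof}
By \eqref{eq:riccati} and the Tarski--Seidenberg theorem \citep{bochnak1998}, the graph of $J$ is described by sign conditions on finitely many polynomials. Substitute the fixed prices into these polynomials and multiply those that do not become identically zero. The product vanishes on the graph of $f$, because this graph has empty interior. Hence $g=f/f(t_0)$ satisfies a nontrivial relation
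\[
\sum_{a=0}^Dc_a(g(t))\,t^a=0 ,
\]
where the $c_a$ are polynomials of degree at most $D$, and $D$ depends only on $(A,U)$.

The nonzero $c_a$ have at most $D^2+D$ complex roots in total. So $[1,e^\eps]$ contains an interval $Y$ of length $\eps'=\eps/(3(D^2+D+1))$ whose distance from every root is at least $\eps'$. On $Y$, each nonzero $|c_a|$ is positive and varies by a factor of at most $2^D$.

Suppose $g(t)\in Y$. The two largest terms of the relation agree in modulus up to a factor $D$. Thus $\log t$ lies within $\log(4^DD)$ of one of at most $(D+1)^2$ numbers that do not depend on $t$. It follows that $g$ crosses $Y$ within $C(D)$ doublings of $t$, each starting in $[t_0,t_1]$. During this crossing $\log g$ increases by at least $\eps'/e$. One of the doublings therefore increases it by at least $\eps'/(eC(D))$.
\end{proof}

\begin{proof}[Proof of the proposition]
Put $\eps_i=\eps(c/4)^i$, so that $\sum_{i\ge1}\eps_i\le\eps$ and $\sum_{j>i}\eps_j\le c\eps_i/2$. Let $T_i$ double the $i$-th price. Starting from $\lambda^0=\lambda$, we obtain $\lambda^i$ from $\lambda^{i-1}$ by raising the $i$-th price.

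If raising it to $\theta^2$ increases $J$ by a factor of at most $e^{\eps_i}$, we do so. Otherwise, continuity and Lemma~\ref{lem:slow} give a value below $\theta^2$ for which
\[
J(\lambda^i)\le e^{\eps_i}J(\lambda^{i-1}),\qquad J(T_i\lambda^i)\ge e^{c\eps_i}J(\lambda^i).
\]
Let $\lambda'=\lambda^d$. Then $J(\lambda')\le e^\eps J(\lambda)$. If $\lambda_i'<\theta^2$, monotonicity gives
\[
J(T_i\lambda')\ge J(T_i\lambda^i)\ge e^{c\eps_i}J(\lambda^i)\ge e^{c\eps_i/2}J(\lambda').
\]
Evaluating the optimal trajectories for $\lambda'$ at the prices $T_i\lambda'$ gives $J(T_i\lambda')\le(1+p_i(\lambda'))J(\lambda')$. Hence $p_i(\lambda')\ge c\eps_d/2=:\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pairing}}

The first step is to find a frequency band in which a given actuator spends its share.

\begin{lemma}\label{lem:band}
Consider a sequence of functions $f=p(s)/\prod_{l=1}^n(s-\mu_l)$ with $\deg p<n$, $\operatorname{Re}\mu_l<0$ and $\|f\|\asymp1$. Along a subsequence there is an index $k$ such that, writing $\mu_k=-\delta+\ii\omega$, the functions $\zeta\mapsto\sqrt\delta f(\ii\omega+\delta\zeta)$ have a nonzero weak limit in $\Hs$.
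\end{lemma}

\begin{proof}
The Takenaka--Malmquist functions
\[
b_k(s)=\frac{\sqrt{-2\operatorname{Re}\mu_k}}{s-\mu_k}\prod_{l<k}\frac{s+\bar\mu_l}{s-\mu_l},\qquad k=1,\dots,n,
\]
form an orthonormal basis of the strictly proper functions with this denominator \citep{heuberger2005}. Along a subsequence, $|\langle f,b_k\rangle|\ge\|f\|/\sqrt n$ for a fixed $k$. The rescaling in the statement is unitary. It turns $b_k$ into $\sqrt2/(\zeta+1)$ times $k-1$ Blaschke factors. On the imaginary axis each factor has modulus one and, along a subsequence, converges at all but at most one point. By dominated convergence the rescaled $b_k$ converge in norm. Every weak limit of the rescaled $f$ has nonzero inner product with their limit.
\end{proof}

\begin{proof}[Proof of the theorem]
We suppress the sequence index and pass to subsequences freely. It suffices to treat one $i\in I$ at a time.

\smallskip\noindent\textbf{(1) Rescaling.}
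Choose a fixed initial state $x_0=e_r$ whose optimal input satisfies $\lambda_i\|w_i\|^2\asymp J$. Let $z=(\hat x,\hat w)\in\Hs^{n+d}$ be the transform of the optimal trajectory. Give coordinate $j$ the weight $\Lambda_j$, equal to $1$ for a state and to the price for an actuator. Let $j_0=n+i$. With the fixed polynomial matrix $M(s)=[\,sI-A,\ -U\,]$ we have $Mz=x_0$.

Every $v\in\Hs^{n+d}$ with $Mv=0$ is the transform of a square-integrable trajectory starting at $0$. The optimal trajectory is also optimal among complex trajectories, so
\begin{equation}\label{eq:orth}
\sum_j\Lambda_j\langle z_j,v_j\rangle=0\qquad\text{for all }v\in\Hs^{n+d}\text{ with }Mv=0 .
\end{equation}
Given $\omega\in\R$ and $\delta>0$, put
\[
h_j=\sqrt{J/(\Lambda_j\delta)},\qquad \tilde v_j(\zeta)=v_j(\ii\omega+\delta\zeta)/h_j .
\]
Then $\|\tilde z_j\|^2=\Lambda_j\|z_j\|^2/J\le1$, and \eqref{eq:orth} says that $\langle\tilde z,\tilde v\rangle=0$. By Lemma~\ref{lem:band}, we can choose a closed-loop eigenvalue $-\delta+\ii\omega$ such that $\tilde z$ converges weakly to some $\phi$ with $\phi_{j_0}\neq0$.

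The closed-loop eigenvalues are eigenvalues of the Hamiltonian matrix
\[
\begin{pmatrix}A&-U\diag(\lambda)^{-1}U^\top\\-I&-A^\top\end{pmatrix},
\]
which is bounded. So we may assume $\omega\to\omega_0$ and $\delta\to\delta_0$. If $\delta_0>0$, replace $(\omega,\delta)$ by $(0,1)$. If $\delta_0=0$ and $(\omega-\omega_0)/\delta$ is bounded, replace $\omega$ by $\omega_0$. Each replacement applies unitary changes of variable with convergent parameters, so the new weak limit still has $\phi_{j_0}\ne0$. Three cases remain:
\begin{itemize}
\item a \emph{wide} band, $(\omega,\delta)=(0,1)$;
\item a \emph{centered} band, $\delta\to0$ and $\omega=\omega_0$;
\item an \emph{off-center} band, $\delta\to0$ and $|\omega-\omega_0|/\delta\to\infty$.
\end{itemize}

\smallskip\noindent\textbf{(2) A wide band gives $\lambda_i\asymp J$.}
Put $h=h_{j_0}=\sqrt{J/\lambda_i}$, and suppose that $h\to0$ or $h\to\infty$. Split the coordinates into $C_-$, $C_0$ and $C_+$ according to whether $h_j/h$ tends to zero, to a positive number, or to infinity. Let $z'$ and $M'$ consist of the coordinates and columns in $C_-\cup C_0$, and let $M''$ consist of the columns in $C_+$. Then $z'/h$ converges weakly to a vector $\psi$, which is $0$ on $C_-$ and equals $\lim(h_j/h)\phi_j$ on $C_0$.

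Let $\mathcal S$ be the linear space of functions $M''y$ with $y$ holomorphic on the right half-plane. Write $M''=E\,\diag(q_1,\dots,q_p,0)\,F$ in rectangular Smith form, where $E$ and $F$ are polynomial matrices with polynomial inverses and the $q_a$ are nonzero polynomials. A holomorphic $f$ lies in $\mathcal S$ exactly when $(E^{-1}f)_a/q_a$ is holomorphic for $a\le p$ and $(E^{-1}f)_a=0$ for $a>p$. Hence $\mathcal S$ is closed under locally uniform limits.

We have $x_0-M'z'\in\mathcal S$. If $h\to\infty$, dividing by $h$ and taking limits gives $M'\psi\in\mathcal S$. If $h\to0$, then $z'\to0$, so $x_0\in\mathcal S$. In that case $M'z'/h\in\mathcal S$, and again $M'\psi\in\mathcal S$. The Smith form now provides a holomorphic $y$ with $M'\psi+M''y=0$, of the form $y=R\psi$ for a rational matrix $R$. For $T>1$ put
\[
\chi_T(s)=\Bigl(\frac T{T+s}\Bigr)^L\prod_{\omega'}\Bigl(\frac{s-\ii\omega'}{s-\ii\omega'+1/T}\Bigr)^L ,
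\]
where $\ii\omega'$ ranges over the imaginary poles of $R$ and $L$ is a large integer. Then $|\chi_Ty|\le C_T|\psi|$ outside small discs around the poles of $R$ in the right half-plane, and $\chi_Ty$ is bounded on those discs. So the entries of $\chi_Ty$ lie in $\Hs$.

Apply \eqref{eq:orth} to $v=h\chi_T\cdot(\psi,y)$. The rescaled vector $\tilde v$ vanishes on $C_-$. It converges in norm to $\chi_T\phi_j$ on $C_0$ and to $0$ on $C_+$. Therefore $\sum_{j\in C_0}\langle\phi_j,\chi_T\phi_j\rangle=0$. As $T\to\infty$, $\chi_T\to1$ boundedly and almost everywhere on the imaginary axis. This forces $\phi_{j_0}=0$, a contradiction. Hence $h\asymp1$, which is (a) with $q=1$.

\smallskip\noindent\textbf{(3) The limit equations in a narrow band.}
Put $\rho=\delta$ for a centered band and $\rho=|\omega-\omega_0|$ for an off-center band. Then
\[
(\ii\omega+\delta\zeta-\ii\omega_0)/\rho\ \longrightarrow\ \pi(\zeta),
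\]
where $\pi(\zeta)=\zeta$ in the first case and $\pi$ is the constant $\pm\ii$ in the second. Let $o(g)$ be the order of vanishing at $\ii\omega_0$ of a fixed nonzero polynomial $g$. As a polynomial in $\zeta$, $g(\ii\omega+\delta\zeta)/\rho^{o(g)}$ converges to a nonzero multiple of $\pi(\zeta)^{o(g)}$.

Among the sets $S$ of $n$ columns with $\det M_S\not\equiv0$, choose one that maximizes $\rho^{o(\det M_S)}\prod_{j\in S}h_j$. We may take $S$ fixed along the sequence. Put $D=\det M_S$. By Cramer's rule, $Mz=x_0$ is equivalent to
\[
Dz_j=f_j+\sum_{l\notin S}g_{jl}z_l\qquad(j\in S).
\]
All coefficients are fixed polynomials of degree at most $n$, and $g_{jl}$ is, up to sign, the minor in which column $l$ replaces column $j$. Substitute $s=\ii\omega+\delta\zeta$ and divide by $\rho^{o(D)}h_j$. This gives
\begin{equation}\label{eq:cramer}
\tilde D\,\tilde z_j=\tilde f_j+\sum_{l\notin S}\tilde g_{jl}\,\tilde z_l ,
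\qquad
\tilde D=\frac{D}{\rho^{o(D)}},\quad
\tilde f_j=\frac{f_j}{\rho^{o(D)}h_j},\quad
\tilde g_{jl}=\frac{g_{jl}h_l}{\rho^{o(D)}h_j}.
\end{equation}
Omit zero polynomials, and put $k_j=o(f_j)-o(D)$ and $k_{jl}=o(g_{jl})-o(D)$. The polynomials $\tilde D$ converge to a nonzero multiple $D_\infty$ of $\pi^{o(D)}$. The choice of $S$ gives $\rho^{k_{jl}}h_l/h_j\le1$, so we may assume that each $\tilde g_{jl}$ converges. Then $\tilde f_j$ converges as well, because all other terms of \eqref{eq:cramer} converge locally uniformly. Dividing the limit by $D_\infty$ yields
\begin{equation}\label{eq:limit}
\phi_j=\beta_j\pi^{k_j}+\sum_{l\notin S}\gamma_{jl}\pi^{k_{jl}}\phi_l\qquad(j\in S),
\end{equation}
with constants that satisfy
\begin{equation}\label{eq:scales}
\beta_j\ne0\ \Rightarrow\ h_j\asymp\rho^{k_j},\qquad\quad
\gamma_{jl}\ne0\ \Rightarrow\ h_j\asymp\rho^{k_{jl}}h_l .
\end{equation}

\smallskip\noindent\textbf{(4) The limit has minimal norm.}
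Call $\psi\in\Hs^{n+d}$ \emph{homogeneous} if it solves \eqref{eq:limit} with every $\beta_j$ replaced by $0$. We show that $\langle\phi,\psi\rangle=0$ for each such $\psi$. Put
\[
\chi_T(\zeta)=\Bigl(\frac T{T+\zeta}\Bigr)^n\Bigl(\frac\zeta{\zeta+1/T}\Bigr)^n .
\]
The product of $\chi_T/D_\infty$ with any polynomial of degree at most $n$ is bounded on the right half-plane. Define $v$ through its rescaling:
\[
\tilde v_l=\frac{\chi_T}{D_\infty}\tilde D\psi_l\quad(l\notin S),\qquad
\tilde v_j=\frac{\chi_T}{D_\infty}\sum_{l\notin S}\tilde g_{jl}\psi_l\quad(j\in S).
\]
Then $v\in\Hs^{n+d}$ and $\tilde D\tilde v_j=\sum_l\tilde g_{jl}\tilde v_l$, so $Mv=0$. Moreover $\tilde v\to\chi_T\psi$ in norm. By \eqref{eq:orth}, $\langle\phi,\chi_T\psi\rangle=0$, and letting $T\to\infty$ proves the claim.

Thus $\phi$ has the least norm among the solutions of \eqref{eq:limit} in $\Hs^{n+d}$. Since $\phi\ne0$, some $\beta_j$ is nonzero. This excludes an off-center band: there $\pi$ is constant, and letting $\zeta\to+\infty$ in \eqref{eq:limit} gives $\beta_j=0$ for all $j$.

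\smallskip\noindent\textbf{(5) Dilation in a centered band.}
Now $\pi(\zeta)=\zeta$ and $\rho=\delta$. Let $G$ be the set of coordinates $j$ such that $h_j\asymp\delta^{\ell_j}$ for some integer $\ell_j$. This integer is unique because $\delta\to0$. By \eqref{eq:scales}, the system \eqref{eq:limit} does not couple $G$ to its complement, and $\beta_j=0$ outside $G$. So the part of $\phi$ outside $G$ is homogeneous, and by (4) it vanishes.

Inside $G$, we have $k_j=\ell_j$ when $\beta_j\neq0$, and $k_{jl}=\ell_j-\ell_l$ when $\gamma_{jl}\ne0$. Hence, for every $\tau>0$, the functions $\tau^{\ell_j}\phi_j(\zeta/\tau)$ also solve \eqref{eq:limit}. Their total squared norm is $\sum_{j\in G}\tau^{2\ell_j+1}\|\phi_j\|^2$. It is minimal at $\tau=1$, so
\begin{equation}\label{eq:virial}
\sum_{j\in G}(2\ell_j+1)\|\phi_j\|^2=0 .
\end{equation}
The term of $j_0$ is nonzero, so $\phi_j\ne0$ for some $j\in G\setminus\{j_0\}$. On $G$ we have $\Lambda_j/J=1/(\delta h_j^2)\asymp\delta^{-(2\ell_j+1)}$. Therefore
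\[
\lambda_i/J\asymp(\Lambda_j/J)^q,\qquad q=\frac{2\ell_{j_0}+1}{2\ell_j+1}\ne0 .
\]
If $j$ is a state coordinate, then $\Lambda_j=1$ and (a) holds. If $j$ is an actuator, its limiting share is at least $\|\phi_j\|^2>0$ by weak lower semicontinuity of the norm, and (b) holds.

\smallskip\noindent\textbf{(6) Regular drift.}
Only the centered band needs further attention. By \eqref{eq:virial}, some $j\in G$ has $\ell_j\le-1$. The state coordinates have the common scale $h_\ast=\sqrt{J/\delta}\ge h_j$, so $\delta h_\ast$ is bounded below.

Suppose $\delta h_\ast\to\infty$. The uncontrolled solution $z^0=((sI-A)^{-1}x_0,0)$ satisfies $Mz^0=x_0$, so its rescaling satisfies \eqref{eq:cramer}. Since $A$ is regular, $|z^0(\ii\omega_0+\delta\zeta)|=O(1/\delta)$ for each fixed $\zeta$ in the right half-plane. Thus $\tilde z^0\to0$ pointwise, and every $\beta_j$ vanishes. This contradicts (4).

Hence $h_\ast\asymp1/\delta$, that is, $J\asymp1/\delta$. It follows that $\lambda_i\asymp J^{2\ell_{j_0}+2}$, which is (a).
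\end{proof}

\subsection{Proof of Corollary~\ref{cor:scales}}

\begin{proof}
List the rational subspaces of $\R^I$ of dimension at most $k_\star$ as $E_1,E_2,\dots$, with repetitions if necessary. If the claim fails, there is a sequence in the given set whose $\nu$-th term is at distance more than $\nu$ from $E_1\cup\dots\cup E_\nu$. Pass to a subsequence as in Theorem~\ref{thm:pairing}, and let $I'\supseteq I$ be the set of actuators with positive limiting share.

Join two elements of $I'$ when they satisfy a relation of type (b). Within a connected component, the numbers $\log(\lambda_i/J)$ are rational multiples of any one of them, up to bounded errors. If the component contains an element of type (a), they are rational multiples of $\log J$, up to bounded errors. Every other component has at least two elements, so there are at most $\lfloor d/2\rfloor$ such components. If $A$ is regular, there are none. If $A$ is Hurwitz, then in addition $\log J$ is bounded, because $J$ lies between $J(\one)$ and the cost of the zero controller.

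In each case $(\log\lambda_i)_{i\in I}$ is, up to a bounded error, a fixed rational linear function of at most $k_\star$ real parameters. So the subsequence stays within bounded distance of a single $E_\nu$, a contradiction.
\end{proof}

\section{Proofs for Section~\ref{sec:half}}

\subsection{Proof of Theorem~\ref{thm:half}}

\begin{proof}
\textbf{(1) The case $V=I$.}
Choose $\eps\in(0,1]$ with $e^{2\eps}\le\alpha$. Given a task with prices $\lambda\in[1,\theta^2]^d$, take $\lambda'$ from Proposition~\ref{prop:saturation}. Round each $\log\lambda'_i$ up to a multiple of $\eps$, and call the resulting prices $\lambda''$. Since $\lambda''\ge\lambda$, Proposition~\ref{prop:margin} applies with a diagonal $\Delta\succeq I$. On the given task, the optimal controller for $\lambda''$ therefore costs at most
\[
J(\lambda'')\le e^\eps J(\lambda')\le e^{2\eps}J(\lambda)\le\alpha J(\lambda).
\]
It remains to count the vectors $\lambda''$. There are at most $2^d$ choices of $I=\{i:\lambda'_i<\theta^2\}$, and the coordinates outside $I$ are fixed. By Corollary~\ref{cor:scales}, $(\log\lambda''_i)_{i\in I}$ is a point of $\eps\mathbb Z^I\cap[0,2\log\theta+\eps]^I$ within bounded distance of one of finitely many subspaces of dimension at most $k_\star$. Neither the subspaces nor the distance depend on $\theta$. There are $O((1+\log\theta)^{k_\star})$ such points.

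\smallskip\noindent\textbf{(2) General $V$.}
Rescale $U$ and $V$ so that $\|V\|=1$, and compare with the family $(A,U,I)$. Since $|V^\top u|\le|u|$, the optimal cost of each task is at least its optimal cost in the comparison family. If $K$ is a controller for the comparison family, then $V(V^\top V)^{-1}K$ gives the same closed loop in the original family, at no more than $\kappa^2$ times the cost. Now apply (1) with tolerance $\alpha/\kappa^2>1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:halflower}}

\begin{proof}
For $d=1$, take $A=U=V=1$ and use Theorem~\ref{thm:one}, whose proof is independent of this one. Let $d\ge2$, and put $k=\lfloor d/2\rfloor$ and $L=2^d$. Constants below depend only on $d$ and $\alpha$.

\smallskip\noindent\textbf{(1) The family.}
For $j=1,\dots,k$, chain $j$ has scalar states $x_j,y_{j,0},\dots,y_{j,L-1}$ and inputs $u_j,v_j$ with gains $a_j,b_j$:
\[
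\dot x_j=y_{j,0}+a_ju_j,\qquad \dot y_{j,r}=y_{j,r+1}\ \ (r<L-1),\qquad \dot y_{j,L-1}=b_jv_j .
\]
The state dimension is $n=k(L+1)$. If $d$ is odd, one more input acts on $\dot y_{1,0}$, and we use only tasks in which its gain is $1/\theta$. The system is controllable, $U$ has rank $d$, and $V=I$.

Put $\rho=\theta^{-1/(L+1)}$. Fix disjoint closed intervals $Q_1<\dots<Q_k$ of positive length in $[1,1+1/(4L)]$. We use the tasks
\[
a_j=t\,\delta_j^{1/2-L},\qquad b_j=t\,\delta_j^{1/2},\qquad\text{where}\quad
\log_\rho\delta_j\in Q_j,\quad \log_\rho t\in[L-\tfrac14,L].
\]
They satisfy $\rho^{1/2}\le a_j\le1$ and $1/\theta\le b_j\le1$. As $\theta\to\infty$ we have, uniformly,
\begin{equation}\label{eq:separation}
\delta_{j+1}/\delta_j\to0,\qquad \delta_j/a_l\to0\ \text{ for all }j,l,\qquad \theta a_1\delta_1\to\infty .
\end{equation}
The parameters $(\log t,\log\delta_1,\dots,\log\delta_k)$ fill a box of volume $\Omega(\log^{k+1}\theta)$. We show that each controller serves a bounded volume of this box.

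In the coordinates $\bar y_{j,r}=y_{j,r}/(a_j\delta_j^r)$, with the convention $\bar y_{j,L}=v_j$, the dynamics are
\begin{equation}\label{eq:chain}
\dot x_j=a_j(\bar y_{j,0}+u_j),\qquad \dot{\bar y}_{j,r}=\delta_j\,\bar y_{j,r+1}\quad(0\le r<L).
\end{equation}
The extra input, if present, is added to $\bar y_{1,1}$ in the equation for $\bar y_{1,0}$, with the vanishing coefficient $1/(\theta a_1\delta_1)$.

To bound the optimal cost, set the extra input to zero, take $u_j=-x_j-\bar y_{j,0}$, and let $v_j$ be a fixed stabilizing linear function of $\bar y_j$. The initial state $x_j=1$ then costs $1/a_j\le t^{-2}$. The initial state $y_{j,r}=1$ has $|\bar y_j(0)|\le\delta_j^{1/2}/t$. Since $|y_j|\le|\bar y_j|$, it costs at most $C|\bar y_j(0)|^2/\delta_j\le Ct^{-2}$. So the optimal cost is $O(t^{-2})$.

\smallskip\noindent\textbf{(2) Limits of served trajectories.}
Consider any sequence with $\theta\to\infty$ of tasks in the box and controllers serving them. Fix $j$, and take the closed-loop trajectory that starts from $y_{j,L-1}=1$ with all other states zero. We call it trajectory $j$. For each of its signals $g$ put
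\[
\tilde g(\zeta)=t\,\delta_j^{1/2}\,\hat g(\delta_j\zeta),\qquad\text{so that}\quad\|\tilde g\|=t\|g\| .
\]
We write $\tilde y_{l,r}$ for this transform of $\bar y_{l,r}$. By the cost bound, the transforms of the $x_l$ and of all inputs are bounded in $\Hs$. Along a subsequence they converge locally uniformly to elements of $\Hs$. Up to a vanishing term from the extra input, \eqref{eq:chain} becomes
\[
\frac{\delta_j}{a_l}\zeta\tilde x_l=\tilde y_{l,0}+\tilde u_l,\qquad
\frac{\delta_j}{\delta_l}\zeta\tilde y_{l,r}=\tilde y_{l,r+1}+\mathbf 1_{\{l=j,\ r=L-1\}} .
\]
We now use \eqref{eq:separation}. The first equation shows that $\tilde y_{l,0}+\tilde u_l\to0$. Solve the second upward from $\tilde y_{l,0}$ when $l\le j$, and downward from $\tilde v_l$ when $l>j$. This shows that all $\tilde y_{l,r}$ converge locally uniformly. The limits satisfy, for some $\phi_j\in\Hs$,
\begin{equation}\label{eq:profile}
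\begin{gathered}
\tilde y_{j,r}=\zeta^r\phi_j\ \ (r<L),\qquad \tilde u_j=-\phi_j,\qquad \tilde v_j=\zeta^L\phi_j-1\in\Hs,\\
\tilde u_l=0\quad\text{and}\quad\tilde y_{l,r}=0\qquad(l>j,\ r<L).
\end{gathered}
\end{equation}
In particular $\zeta^L\phi_j(\zeta)\to1$ as $\zeta\to+\infty$.

\smallskip\noindent\textbf{(3) A controller admits boundedly many time scales.}
For a fixed $K$ write
\[
\det(sI-A-B_\sigma K)=\sum_{r=0}^nc_r(\sigma)s^r .
\]
Each gain multiplies a matrix of rank at most one, so each $c_r$ is affine in every $\sigma_i$. Such polynomials form a space of dimension $2^d=L$. For every run of $L+1$ consecutive indices, we can therefore fix a nontrivial identity $\sum_r\xi_rc_r\equiv0$ supported on that run. Let $Z(K)$ be the set of numbers $\log|\xi_r/\xi_{r'}|/(r-r')$, over all runs and all $r\ne r'$ with $\xi_r\xi_{r'}\ne0$. It depends only on $K$ and has at most $(n+1)^3$ elements.

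We claim that there is $C_1$ such that, for large $\theta$, every task in the box served by $K$ has each $\log\delta_j$ within $C_1$ of $Z(K)$. Otherwise there are a fixed $j$ and a sequence as in (2) along which this distance tends to infinity.

The polynomial $\sum_rc_r(\sigma)\delta_j^r\zeta^r$ has all its roots in the open left half-plane, so its coefficients are positive. Normalize its largest coefficient to $1$ and pass to a limit $\chi\neq0$. By Hurwitz's theorem, $\chi$ has no roots in the open right half-plane. The product of the normalized polynomial with $\tilde y_{j,0}$ is a polynomial of degree less than $n$. Hence $\chi\phi_j$ is a polynomial, and $\phi_j$ is a real rational function.

Let $q$ be the monic reduced denominator of $\phi_j$. It divides $\chi$, and it has degree at least $L$ because $\zeta^L\phi_j\to1$. Its roots lie in the open left half-plane, so all its coefficients are positive. The roots of $\chi/q$ lie in the closed left half-plane, so its coefficients are nonnegative. Therefore $\chi$ has a run of $L+1$ consecutive positive coefficients.

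On that run, $c_r\delta_j^r\asymp c_{r'}\delta_j^{r'}$ for all $r,r'$. The two largest terms of the corresponding identity satisfy $|\xi_r|c_r\asymp|\xi_{r'}|c_{r'}$. Thus $\delta_j^{r-r'}\asymp|\xi_r/\xi_{r'}|$, and $\log\delta_j$ stays within bounded distance of $Z(K)$. This contradiction proves the claim.

\smallskip\noindent\textbf{(4) Given the time scales, a controller determines $t$.}
We claim that there is $C_2$ with the following property for large $\theta$. If $K$ serves the tasks $(t,\delta)$ and $(t',\delta')$ in the box, and $|\log(\delta_j'/\delta_j)|\le2C_1$ for all $j$, then $|\log(t'/t)|\le C_2$. Otherwise there is a sequence of such pairs with $\theta\to\infty$ and $T=t'/t\to\infty$. Apply (2) to both tasks and to all $k$ trajectories.

Evaluating the limits at real points $\zeta>0$ gives real vectors with components $(\tilde x,\tilde y,\tilde u,\tilde v)$. We need two rank bounds.

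First, the $\tilde y$ components span $\R^{kL}$. Indeed, by \eqref{eq:profile}, trajectory $j$ contributes the vectors $\phi_j(\zeta)(1,\zeta,\dots,\zeta^{L-1})$ on chain $j$ and zero on all later chains.

Second, the $(\tilde u,\tilde v)$ components span a space of dimension at least $k+1$. By the same triangular structure, the $\tilde u$ components span $\R^k$. On trajectory $1$ we have $\tilde u=(-\phi_1,0,\dots,0)$. The function $\tilde v_1=\zeta^L\phi_1-1$ is not a multiple of $\phi_1$: otherwise $\phi_1=1/(\zeta^L-c)$ for a constant $c$, and this function has a pole in the closed right half-plane because $L\ge4$. So some linear combination of the vectors of trajectory $1$ has $\tilde u=0$ and $\tilde v_1\ne0$.

Let $\Gamma$ be the graph of the map from the state to $(u,v)$ defined by $K$, written in the coordinates $(x,\bar y/\sqrt T,u,v)$, where $\bar y$ is the scaling for the task $(t,\delta)$. It is a subspace of dimension $n=kL+k$. The transform of every closed-loop trajectory of either task, evaluated at a real point, lies in $\Gamma$.

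The first task thus provides vectors $(\tilde x,\tilde y/\sqrt T,\tilde u,\tilde v)\in\Gamma$. Their limits have zero $y$ component, and $k+1$ of these limits are linearly independent. The scalings of the two tasks are related by $\bar y=T\,W\bar y'$, where $W$ is diagonal with entries $(\delta_j'/\delta_j)^{r+1/2-L}$. We may assume that $W$ converges, and its limit is invertible. After division by $\sqrt T$, the second task provides vectors
\[
\bigl(\tilde x'/\sqrt T,\ W\tilde y',\ \tilde u'/\sqrt T,\ \tilde v'/\sqrt T\bigr)\in\Gamma .
\]
Their limits have only a $y$ component, and $kL$ of these limits are linearly independent. Altogether, $n+1$ vectors of $\Gamma$ converge to linearly independent vectors. They are then eventually independent, which contradicts $\dim\Gamma=n$.

\smallskip\noindent\textbf{(5) Counting.}
By (3) and (4), for large $\theta$ the parameters served by one controller lie in at most $(n+1)^{3k}$ boxes, each of volume at most $(2C_1)^kC_2$. The parameter box has volume $\Omega(\log^{k+1}\theta)$, so $N_\alpha(\theta)=\Omega(\log^{k+1}\theta)$.
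\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}

\begin{proof}
The upper bounds are the cases $k_\star\le1$ and $k_\star=0$ of Theorem~\ref{thm:half}. For the lower bound, let $A$ have an eigenvalue with positive real part, and consider the tasks $\sigma=t\one$ with $t\in[1/\theta,1]$. Proposition~\ref{prop:margin}, with $\Delta=I/t$, gives $J^\star_{B_\sigma}\le C/t^2$.

Suppose that $K$ serves $t\one$, and put $F=A+B_\sigma K$. All sufficiently small perturbations of $A$ are unstable, so $t\|K\|\ge c$. Consequently $\|F\|\le C't\|K\|$. For $0\le\tau\le1/(4\|F\|)$ we have $\|e^{\tau F}-I\|\le1/2$, and hence $\|Ke^{\tau F}\|\ge\|K\|/2$. The control cost on this time interval gives
\[
\frac{\alpha C}{t^2}\ge J_{B_\sigma}(K)\ge\frac{\|K\|^2}{16\|F\|}\ge\frac{\|K\|}{16C't} .
\]
Thus $c\le t\|K\|\le16\alpha CC'$. Each controller serves values of $\log t$ in an interval of bounded length, so $N_\alpha(\theta)=\Omega(\log\theta)$.
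\end{proof}

\end{document}
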